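# Factoring Containments of Tensor Network Varieties

Claude

*Autonomous unpublished manuscript*

**Abstract.** Garzón Mora and Haase compare two tree tensor formats by their containment exponent, and they observe that exponents multiply along chains of trees. We study the converse. Can a containment of exponent $k\ge2$ be factored, through other binary trees on the same leaves, into *quadratic* containments, each of which at most squares the dimension bound? We show that $k+O(\log k)$ steps always suffice, whatever the number $n$ of leaves. For every $k$ we construct a pair of trees that needs exactly $k-1$ steps, although multiplicativity only forces $\log_2k$. This pair admits a chain with exponents at most $e_1,\dots,e_m$ if and only if $\sum(e_i-1)\ge k-1$. For $2\le k\le n/2$, the worst-case number of quadratic steps is $\Theta(\log k+\min\{k,\log\log n\})$. If the target is a train track tree, $O(\log k)$ steps suffice.

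## 1. Introduction

A binary tree encodes a tensor by a nested family of subspaces, and the tensors for which all these subspaces have dimension at most $r$ form a tensor network variety. Passing to another tree may require dimension $r^k$. The least such $k$ is the containment exponent of the two trees, introduced by Garzón Mora and Haase [GH26]. Exponent one means that the trees agree up to the position of the root. The smallest proper change of format therefore has exponent two, and we call it quadratic.

Exponents are submultiplicative, and [GH26] uses this to compare plane trees by way of the train track tree. It is natural to ask whether every containment arises from small ones in this manner. Is each containment of exponent $k$ a composite of quadratic ones, in a number of steps that depends only on $k$? If so, are about $\log_2 k$ steps enough?

The answer to the first question is yes, and the answer to the second is no. We prove that $k+O(\log k)$ quadratic steps always suffice (Theorem 3.2) and that $k-1$ can be necessary (Theorem 3.3). More generally, a step of exponent $e$ accounts in the worst case for only an additive share $e-1$ of the total. We also determine the worst case up to a constant factor as a function of both the exponent and the number of leaves (Corollary 3.5).

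Earlier work on these varieties concerns single containments. Buczyńska, Buczyński and Michałek [BBM15] compared the hierarchical and train track formats. Buczyńska [Buc18] expressed generic flattening ranks as minimum cuts, and her formula is our starting point. Caro, McHugh and Strelchuk [CMS26] change a network by rerouting one edge at a time, with arbitrary graphs as intermediate networks.

The closest factorization results that we know come from other subjects. In a line of work going back to Borsuk and Molski [BM57], Krzempek [Krz04] showed that a closed, at most $k$-to-one map on a $d$-dimensional metric space is a composite of $d+k-1$ closed, at most two-to-one maps. There the intermediate spaces need not be trees. Bonnet, Bourneuf, Geniet and Thomassé [BBGT23] factor the permutations avoiding a fixed pattern into boundedly many separable permutations. Their factors differ from ours, since reordering a train track by a separable permutation can have arbitrarily large exponent. We credit borrowed techniques where they are used.

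## 2. Tensor Formats and Hierarchies

We first translate containments into statements about set systems. Logarithms are to base 2, and all implied constants are absolute.

### 2.1. Trees

Let $\mathcal L$ be a set of $n\ge3$ leaves. The root of a full binary tree plays no role in its exponents, so we suppress it and regard all inner vertices as having degree three. Fix a leaf $\rho$ and put $X=\mathcal L\setminus\{\rho\}$. The *cluster* of an edge is the set of leaves that it separates from $\rho$. Apart from $\emptyset$ and $\mathcal L$, the *doad sets* of [GH26] are the clusters and their complements in $\mathcal L$.

A family of sets is *laminar* if any two members are nested or disjoint. A *hierarchy* on $X$ is a laminar family of nonempty subsets that contains $X$ and all singletons. The *children* of a member are the maximal members properly contained in it. The *depth* is the largest number of non-singleton members in a chain.

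We identify a tree with its family of clusters. Trees are then the hierarchies in which every non-singleton has two children, and every hierarchy is contained in a tree. The *train track* of a linear order on $X$ consists of the singletons and the initial segments. For $Y\subseteq X$, the *restriction* $T|Y$ is the tree on $Y$ formed by the nonempty sets $A\cap Y$ with $A\in T$.

### 2.2. Containment Exponents

Given vector spaces $V_\ell$ for $\ell\in\mathcal L$, let $\operatorname{TNS}(rT)$ be the variety of tensors in $\bigotimes V_\ell$ whose flattening along each cluster of $T$ has rank at most $r$. More generally, one may bound the rank at an edge $\varepsilon$ by $rf_\varepsilon$, for a positive dimension vector $f$.

Following [GH26, Definition 3.1], a number $k$ is an *exponent* for $T$ in $T'$ if the following holds for all dimension vectors $f,f'$, all $c>k$ and all large $r$. For every choice of the $V_\ell$, the variety of $(T,rf)$ is contained in that of $(T',r^cf')$.

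For a set $W$ of vertices of $T$ with $\rho\notin W$, let $\partial W$ be the set of edges with exactly one end in $W$. For $C\subseteq X$ put
$$\lambda_T(C)=\min\{|\partial W| : W\cap\mathcal L=C\},\qquad \mathcal E(T,T')=\max_{C\in T'}\lambda_T(C).$$
A leaf lies in $W$ exactly when its path to $\rho$ uses an odd number of edges of $\partial W$, and every set of edges has the form $\partial W$. Hence **$\lambda_T(C)$ is the least number of clusters of $T$ whose symmetric difference is $C$.**

The next statement is a consequence of [Buc18, Theorems 3.15 and 3.16]. We include the short argument.

**Proposition 2.1.** *The least exponent for $T$ in $T'$ is $k=\mathcal E(T,T')$. Moreover, $\operatorname{TNS}(rT)\subseteq\operatorname{TNS}(r^kT')$ for all $r$.*

*Proof.* A tensor in the variety of $(T,rf)$ is a contraction of tensors placed at the vertices, where the index of an edge $\varepsilon$ takes $rf_\varepsilon$ values. Fixing the indices on $\partial W$ gives a product tensor for the split of $\mathcal L$ along $C=W\cap\mathcal L$. The flattening along $C$ therefore has rank at most $\prod_{\varepsilon\in\partial W}rf_\varepsilon$. This proves the containments.

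Conversely, Menger's theorem gives $\lambda_T(C)$ edge-disjoint paths from $C$ to $\mathcal L\setminus C$. Take all $V_\ell$ of dimension $r$. Place an identity matrix on the two ends of each path and a nonzero vector on every other leaf. The product lies in $\operatorname{TNS}(rT)$ and has rank $r^{\lambda_T(C)}$ along $C$. ∎

In particular, $\mathcal E$ does not depend on $\rho$. The description by symmetric differences shows that
$$\mathcal E(T,T'')\le\mathcal E(T,T')\,\mathcal E(T',T''),\qquad \mathcal E(T|Y,T'|Y)\le\mathcal E(T,T'),$$
and that $\mathcal E(T,T')=1$ only if $T=T'$. The first inequality is [GH26, Remark 4.1].

Choose a left and a right child of every non-singleton cluster of $T$, and take the largest number of right steps on a path from $X$ to a leaf. The minimum of this number over all choices is the *Strahler number* $s(T)$. It does not increase under restriction.

If the two subtrees below $X$ have Strahler numbers $s_1$ and $s_2$, then $s(T)=\max\{s_1,s_2\}$ when they differ, and $s(T)=s_1+1$ otherwise. By induction, some restriction of $T$ is a perfect binary tree of depth $s(T)$. Thus $s(T)\le\log|X|$. A train track has Strahler number one.

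## 3. Chains of Containments

We now define the quantity to be studied and state the main results.

**Definition 3.1.** A *chain of type* $(e_1,\dots,e_m)$ from $T$ to $T'$, for positive integers $e_i$, is a sequence of trees $T=T_0,T_1,\dots,T_m=T'$ on $\mathcal L$ with $\mathcal E(T_{i-1},T_i)\le e_i$. The *quadratic length* $q(T,T')$ is the least $m$ for which there is a chain of type $(2,\dots,2)$ with $m$ steps.

Such a quadratic chain gives containments
$$\operatorname{TNS}(rT_0)\subseteq\operatorname{TNS}(r^2T_1)\subseteq\operatorname{TNS}(r^4T_2)\subseteq\cdots\subseteq\operatorname{TNS}(r^{2^m}T_m).$$
Clearly $q$ satisfies the triangle inequality, and $q\ge\log\mathcal E$.

**Theorem 3.2.** *Let $\mathcal E(T,T')\le k$, where $k\ge2$. There is a tree $T^*$ with $q(T,T^*)=O(\log k)$ such that a chain of type $(e_1,\dots,e_m)$ leads from $T^*$ to $T'$ whenever $\sum(e_i-1)\ge k-1$. In particular,*
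$$q(T,T')\le k+O(\log k).$$

**Theorem 3.3.** *For every $k\ge2$ there are trees $T,T'$ on at most $2^{4^k}$ leaves such that a chain of type $(e_1,\dots,e_m)$ from $T$ to $T'$ exists if and only if*
$$\sum_{i=1}^m(e_i-1)\ge k-1.$$
*In particular, $\mathcal E(T,T')=k$ and $q(T,T')=k-1$.*

For this pair, every quadratic chain certifies at best the exponent $2^{k-1}$, while the true exponent is $k$. Such examples require a highly branched target.

**Theorem 3.4.** *For all trees $T,T'$ on $\mathcal L$,*
$$q(T,T')=O\big(\log(2\,\mathcal E(T,T')\,s(T'))\big).$$
*In particular, if $T'$ is a train track and $\mathcal E(T,T')=k\ge2$, then $q(T,T')=\Theta(\log k)$.*

**Corollary 3.5.** *For $2\le k\le n/2$, the maximum of $q(T,T')$ over all trees on $n$ leaves with $\mathcal E(T,T')\le k$ is*
$$\Theta\big(\log k+\min\{k,\log\log n\}\big).$$

No exponent exceeds $n/2$, so this covers the whole range. The three theorems are proved in Sections 6, 7 and 5, respectively, and the corollary at the end of Section 7.

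### 3.1. Local Trees

Let $\mathcal H$ be a hierarchy. For each non-singleton $A\in\mathcal H$, choose a set $Y_A$ consisting of one element from each child of $A$. If $T\supseteq\mathcal H$ is a tree, we call the restrictions $T|Y_A$ its *local trees* with respect to $\mathcal H$.

**Lemma 3.6.** *If $T$ and $T'$ both contain $\mathcal H$, then $\mathcal E(T,T')$ and $q(T,T')$ are the maxima of the corresponding numbers for the pairs $(T|Y_A,T'|Y_A)$.*

*Proof.* Restriction shows that the local numbers are at most the global ones. Conversely, a tree containing $\mathcal H$ amounts to an independent choice of a tree on each $Y_A$. Replacing each representative by its child of $A$ turns local clusters into clusters, and it commutes with symmetric differences. This proves the claim for $\mathcal E$. For $q$, run the local chains simultaneously, repeating the last tree in the shorter ones. ∎

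### 3.2. Splitting Schemes

Most of our chains come from the following construction. The *trace* of a partition on a set $C$ consists of the nonempty intersections of its parts with $C$.

**Definition 3.7.** A *splitting scheme* over a tree $U$ starts at the cluster $X$ with the partition $\{X\}$. On reaching a cluster $C$ with a partition of $C$, it performs finitely many *splits*, each replacing one part by two nonempty sets. It then continues separately at each child of $C$, with the trace of the current partition.

The *width* of the scheme is the largest number of parts in any of its partitions. Its *length* is the largest number of splits along a path from $X$ to a leaf.

The parts that occur in a scheme form a laminar family. Each non-singleton part is eventually divided in two, by a split or by taking traces. So the parts form a tree $T$, the *tree of the scheme*. If the width is $K$, every cluster of $U$ is a disjoint union of at most $K$ clusters of $T$, and hence $\mathcal E(T,U)\le K$. If there are no splits, then $T=U$.

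The next proof uses the node splitting rule of a B-tree whose nodes are never merged; compare [ST14].

**Lemma 3.8.** *Let $T$ be the tree of a scheme over $U$ of width at most $K$ and length $N$, and let $a\ge1$. There is a tree $S$ with the following properties.*

1. *$T$ is the tree of a scheme over $S$ of width at most $a$.*
2. *$S$ is the tree of a scheme over $U$ of width at most $\max\{1,K-a+1\}$. If $a=3$, this scheme has length at most $N/2$.*

*Proof.* Run the given scheme and keep its parts in groups of at most $a$, starting with one group. Traces inherit the grouping. After a split, the two new parts stay in their group, unless the group now has $a+1$ parts. In that case, divide it into two groups, as equal in size as possible, so that the two new parts lie in different groups.

The unions of the groups form a scheme over $U$ whose splits are these divisions. Let $S$ be its tree. Just after a division, the two new groups hold $a+1$ parts, so there are at most $K-a-1$ other groups. The number of groups grows at no other time. This gives the bound on the width.

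For $a=3$, consider the number of groups with three parts. It starts at zero and does not grow on taking traces. A split without a division raises it by at most one, and a split with a division lowers it by one. Along any path, at most half of the splits therefore cause divisions.

Finally, follow the parts inside each group. A split without a division is a split inside a cluster of $S$. When the union of a group is cut in two, by a division or by passing to the children in $U$, the new parts are the traces of the old ones on the two sides. This describes a scheme over $S$ of width at most $a$, and its tree is $T$. ∎

**Proposition 3.9.** *Let $T$ be the tree of a scheme over $U$ of width at most $K$ and length at most $N$.*

1. *If $\sum(e_i-1)\ge K-1$, there is a chain of type $(e_1,\dots,e_m)$ from $T$ to $U$.*
2. *We have $q(T,U)\le2\lceil\log(N+1)\rceil$.*

*In particular, any two trees $T,U$ on $X$ satisfy $q(T,U)\le2\lceil\log|X|\rceil$.*

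*Proof.* For (1), apply Lemma 3.8 successively with $a=e_1,\dots,e_m$. The remaining scheme has width one, so its tree is $U$.

For (2), apply the lemma with $a=3$. By (1) we have $q(T,S)\le2$, and the length has been halved. Repeat until the length is zero.

For the last statement, split $X$ into singletons according to $T$ before leaving the root of $U$. This scheme has length $|X|-1$. ∎

## 4. Partition Systems and Combs

This section collects two more ways to construct chains.

### 4.1. Partition Systems

**Definition 4.1.** A *partition system* $\mathcal P$ over a hierarchy $\mathcal H$ assigns to each $C\in\mathcal H$ a partition $\mathcal P(C)$ of $C$. We require that $\mathcal P(X)=\{X\}$, and that $\mathcal P(C')$ refines the trace of $\mathcal P(C)$ whenever $C'\subseteq C$. Its *width* is $\max_C|\mathcal P(C)|$.

The parts of all the $\mathcal P(C)$ form a hierarchy $[\mathcal P]$. Its children have the following description.

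> $(\ast)$ Let $A\in[\mathcal P]$ be a non-singleton, and let $C\in\mathcal H$ be smallest with $A\in\mathcal P(C)$. The children of $A$ are the parts contained in $A$ of the partitions $\mathcal P(C')$, where $C'$ runs over the children of $C$.

Indeed, these parts partition $A$, and they are proper subsets by the choice of $C$. Any other part properly contained in $A$ comes from a member of $\mathcal H$ below some $C'$.

**Lemma 4.2.** *Let $\mathcal P$ be a partition system of width at most $K$ over a tree $U$, and let $T\supseteq[\mathcal P]$ be a tree. Consider any scheme over $U$ which, at each cluster $C$, splits until it reaches $\mathcal P(C)$. It has width at most $K$, and its tree $T^*$ satisfies $q(T,T^*)\le2\lceil\log 2K\rceil$.*

*Proof.* The bound on the width is clear. Both $T$ and $T^*$ contain $[\mathcal P]$, whose members have at most $2K$ children by $(\ast)$. Apply Lemma 3.6 and the last statement of Proposition 3.9. ∎

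### 4.2. Combs

Suppose that the children of each member of a hierarchy $\mathcal H$ are linearly ordered. This orders $X$ from left to right. The *comb* of $\mathcal H$ is the tree obtained by adding, for every member and every $i$, the union of its first $i$ children. Its local trees are train tracks.

**Lemma 4.3.**

1. *If $Q$ is a train track and all clusters of $T$ are intervals in its order, then $\mathcal E(Q,T)\le2$.*
2. *Let $T$ be the comb of a hierarchy of depth $d$, and let $Q$ be the train track of its left-to-right order. Then $\mathcal E(T,Q)\le d$ and $q(T,Q)\le\lceil\log d\rceil$.*
3. *Every tree $T$ is the comb of a hierarchy of depth at most $s(T)$.*

*Proof.* (1) This is [GH26, Theorem 4.6]: an interval is a difference of two initial segments.

(2) An initial segment of $X$ consists of the first few children of $X$ and an initial segment of the next child. Induction on $d$ gives the first bound.

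For the second, keep only the singletons and the members at even distance from $X$. The new hierarchy has depth $\lceil d/2\rceil$ and the same left-to-right order. Each non-singleton cluster of its comb consists of the first few children of an old member and the first few children of the next child. It is thus a union of at most two clusters of $T$. Repeat until the depth is one, when the comb is $Q$.

(3) Choose left and right children attaining $s(T)$, and keep $X$, the singletons and all right children. The comb of this hierarchy is $T$. A chain of $d$ non-singleton members gives a path with at least $d$ right steps. ∎

**Lemma 4.4.** *For any trees $T,U$ on $X$, we have $s(T)\le2\,\mathcal E(T,U)\,s(U)$.*

*Proof.* By Lemma 4.3 there is a train track $Q$ with $\mathcal E(T,Q)\le\mathcal E(T,U)s(U)$. It suffices to show $\mathcal E(T,Q)\ge\lceil s(T)/2\rceil$. After restriction to a perfect tree, this is the lower bound in Hackbusch's conjecture [BBM15]. We recall the argument.

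We claim that in a perfect tree of depth $2j-1$ with linearly ordered leaves, some initial segment is joined to its complement by $j$ disjoint paths. This is clear for $j=1$. A perfect tree of depth $2j+1$ has three disjoint subtrees of depth $2j-1$. Number them so that their initial segments, taken in the order of all the leaves, satisfy $F_1\subseteq F_2\subseteq F_3$. The first subtree has a leaf in $F_2$, and the third has a leaf outside $F_2$. The path between these leaves avoids the second subtree, so $F_2$ has $j+1$ disjoint paths. ∎

## 5. Containment in Train Track Networks

We begin with two train tracks and then deduce Theorem 3.4.

**Lemma 5.1.** *Suppose that the positions of every element in two linear orders differ by at most $d\ge1$. Then their train tracks $P,Q$ satisfy $q(P,Q)\le4\lceil\log(2d+1)\rceil$.*

*Proof.* Let $F_j$ and $F'_j$ be the sets of the first $j$ elements in the two orders, with $F_j=F'_j=X$ for $j\ge|X|$. Then
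$$F'_d\subseteq F_{2d}\subseteq F'_{3d}\subseteq F_{4d}\subseteq\cdots.$$
Let $R$ be a train track containing all these sets. It shares the sets $F_{2jd}$ with $P$ and the sets $F'_{(2j+1)d}$ with $Q$. In both cases the local trees have at most $2d+1$ leaves. Apply Lemma 3.6 and Proposition 3.9 to $(P,R)$ and to $(R,Q)$. ∎

The next proof decomposes the target order into $O(k)$ nested levels, in the spirit of Simon's factorization forests [Sim90].

**Proposition 5.2.** *If $P,Q$ are train tracks with $\mathcal E(P,Q)\le k$ and $k\ge2$, then $q(P,Q)=O(\log k)$.*

*Proof.* Identify $X$ with $\{1,\dots,p\}$ in the order of $Q$, and let $x_1,\dots,x_p$ be the order of $P$. A *run* of a set is a maximal $P$-interval contained in it. A symmetric difference of $j$ intervals has at most $j$ runs. Every $Q$-interval therefore has at most $2k$ runs.

**A hierarchy of $Q$-intervals.** For a nonempty $Q$-interval $I$, read the sequence $0,x_1,\dots,x_p,0$. Write $-$ for each entry below $I$ and $+$ for each entry above $I$, and skip the entries in $I$. Let $\theta(I)$ be the number of sign changes in the resulting word.

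The entries above $I$ form at most $2k$ runs, so $\theta(I)\in\{0,2,\dots,4k\}$. Shrinking $I$ inserts letters into the word, and so it cannot decrease $\theta$.

Given a $Q$-interval $J$ with $|J|\ge2$, cut it from left to right into *blocks* $B_1,\dots,B_h$. Each block is the shortest initial segment $B$ of the remainder with $\theta(B)=\theta(J)$. If there is no such segment, the whole remainder is the last block. Declare the children of $J$ to be the singletons $\{\max B_i\}$ and the nonempty sets $B_i\setminus\{\max B_i\}$.

Starting from $X$, this defines a hierarchy $\mathcal J$. A non-singleton child has larger $\theta$ than its parent, so $\mathcal J$ has depth at most $2k+1$. Order the children as in $Q$, and let $H$ be the comb of $\mathcal J$. Lemma 4.3 gives $q(H,Q)=O(\log k)$.

**Runs are almost sorted.** Let $R$ be a run of a non-singleton $J\in\mathcal J$. Let $\alpha$ and $\beta$ be the signs, relative to $J$, of the entries just before and after $R$. Read $R$ forwards if $\alpha=-$, and backwards if $\alpha=+$. We claim that $y$ is read before $x$ whenever $y\in R\cap B_j$ and $x\in R\cap B_{j'}$ with $j'\ge j+2$.

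Since $j+1<h$, we have $\theta(B_{j+1})=\theta(J)$. Passing from $J$ to $B_{j+1}$ therefore creates no new sign changes. In particular, the word from $\alpha$ to $\beta$ still has at most one change. In this word $y$ has sign $-$ and $x$ has sign $+$. If the claim failed, the word would contain $-+-$ when $\alpha=-$, or $+-+$ when $\alpha=+$, as a subsequence. This proves the claim.

**Sorting the runs.** Partitioning each $J\in\mathcal J$ into its runs gives a partition system $\mathcal R$ over $\mathcal J$. Let $R\in[\mathcal R]$ be a non-singleton, and let $J$ be the smallest member of $\mathcal J$ of which $R$ is a run. By $(\ast)$, the children of $R$ are runs of children of $J$. At most $2k+1$ of them lie in any one block.

Order the children of $R$ in two ways. The first order is the reading direction of $R$. The second sorts them by the child of $J$ that contains them, and breaks ties by the first order. Let $M_1$ and $M_2$ be the two resulting combs of $[\mathcal R]$.

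All clusters of $M_1$ are $P$-intervals, so $q(P,M_1)\le1$. By the claim, two children of $R$ can be ordered differently only if their blocks are equal or adjacent. The two positions of a child thus differ by at most $3(2k+1)$. Lemmas 3.6 and 5.1 give $q(M_1,M_2)=O(\log k)$.

**From $M_2$ to $H$.** For $C\in H$, let $J$ be the smallest member of $\mathcal J$ containing $C$, and let $\mathcal P(C)$ be the trace of $\mathcal R(J)$ on $C$. This is a partition system of width at most $2k$ over $H$.

We check that $[\mathcal P]\subseteq M_2$. For $C\in\mathcal J$ this is clear. Otherwise $C$ is the union of the first few children of $J$, and a part has the form $R\cap C$ for a run $R$ of $J$. If $R$ lies in one child of $J$, the part is $R$. If not, the part is the union of the first few children of $R$ in the second order.

The scheme of Lemma 4.2 splits only at non-singleton members of $\mathcal J$, so its length is at most $2k(2k+1)$. That lemma and Proposition 3.9(2) give $q(M_2,H)=O(\log k)$. Concatenating the chains through $P,M_1,M_2,H,Q$ finishes the proof. ∎

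*Proof of Theorem 3.4.* Put $k=\mathcal E(T,T')$ and $s=s(T')$. By Lemma 4.3 there is a train track $Q$ with $\mathcal E(T',Q)\le s$ and $\mathcal E(Q,T')\le2$. By Lemmas 4.3 and 4.4 there is a train track $P$ with $q(T,P)\le\lceil\log 2ks\rceil$ and $\mathcal E(P,T)\le2$.

Submultiplicativity gives $\mathcal E(P,Q)\le2ks$, and so $q(P,Q)=O(\log 2ks)$ by Proposition 5.2. Now pass from $T$ through $P$ and $Q$ to $T'$. ∎

## 6. Comparison of General Tree Networks

Throughout this section, $\mathcal E(T,T')\le k$ with $k\ge2$. Our aim is to reach, in $O(\log k)$ quadratic steps, the tree of a scheme of width at most $k$ over $T'$.

### 6.1. Cuts and Forks

For $C\in T'$, choose a set $W(C)$ of vertices of $T$ with $W(C)\cap\mathcal L=C$ and $|\partial W(C)|=\lambda_T(C)$. Subject to this, let it have as few vertices as possible. Then $W(X)$ consists of all vertices except $\rho$, and $W(\{x\})=\{x\}$.

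We use the standard uncrossing inequalities for cuts:
$$|\partial(W\cap W')|+|\partial(W\cup W')|\le|\partial W|+|\partial W'|,$$
$$|\partial(W\setminus W')|+|\partial(W'\setminus W)|\le|\partial W|+|\partial W'|.$$
If $C'\subseteq C$, the first shows that $W(C)\cap W(C')$ also attains $\lambda_T(C')$. Hence $W(C')\subseteq W(C)$. If $C\cap C'=\emptyset$, the second shows that $W(C)\setminus W(C')$ also attains $\lambda_T(C)$. Hence $W(C)\cap W(C')=\emptyset$.

**Definition 6.1.** A *fork* of $C$ is an inner vertex $v\in W(C)$ such that each of the three components of $T-v$ contains a vertex outside $W(C)$.

Consider a connected component of $W(C)$ with $b$ boundary edges. Its forks are the vertices of degree three in the subtree spanned by these edges. There are $\max\{b-2,0\}$ of them, and deleting one adds at most two components. It follows that $C$ has fewer than $k$ forks, and that deleting any of them from $W(C)$ leaves at most $2k$ components. The cluster $X$ and the singletons have no forks.

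Let $F$ be the set of inner vertices of $T$. For $G\subseteq F$, let $W_G(C)$ be $W(C)$ with the forks of $C$ that lie in $G$ deleted. Let $\mathcal P_G(C)$ be the partition of $C$ induced by the components of $W_G(C)$.

If $C'\subseteq C$, a fork of $C$ that lies in $W(C')$ is a fork of $C'$. Therefore $W_G(C')\subseteq W_G(C)$, and $\mathcal P_G$ is a partition system over $T'$ of width at most $2k$. The system $\mathcal P_\emptyset$ has width at most $k$, because every component of $W(C)$ has a boundary edge.

Deleting all forks is the Steiner closure of Bose et al. [BCIKL20]; see also [BK20]. The second half of the following proof is the usual merging argument for top trees [AHLT05].

**Lemma 6.2.** *There is a tree $M\supseteq[\mathcal P_F]$ with $\mathcal E(T,M)\le2$.*

*Proof.* Call a connected set of vertices of $T$ a *segment* if it avoids $\rho$ and has at most two boundary edges.

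Every component of $W_F(C)$ is a segment. Otherwise three of its boundary edges span a subtree with a vertex $v$ of degree three inside the component. Each component of $T-v$ then contains a vertex outside $W(C)$ or a fork of $C$. In the latter case it also contains a vertex outside $W(C)$, beyond that fork. So $v$ is a fork, which is impossible.

The components of all the $W_F(C)$ form a laminar family. Extend it to a maximal laminar family $\mathcal S$ of segments. Let $D\in\mathcal S$ have more than one vertex. Partition $D$ into *cells*: the maximal members of $\mathcal S$ properly contained in $D$, and the remaining single vertices. Each cell has one, two or three boundary edges, and there are at least two cells.

Some two adjacent cells have a segment as their union. If a cell has just one boundary edge, take that cell and its neighbour. Otherwise, the identity
$$\sum_{\text{cells }Z}(|\partial Z|-2)=|\partial D|-2\le0$$
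shows that every cell has two boundary edges, and any adjacent pair will do. By the maximality of $\mathcal S$, this union is $D$. So $D$ has exactly two cells.

Every cell containing a leaf belongs to $\mathcal S$. The nonempty leaf sets of the members of $\mathcal S$ therefore form a tree $M\supseteq[\mathcal P_F]$, and each of them has $\lambda_T\le2$. ∎

### 6.2. Restoring the Forks

It remains to pass from $\mathcal P_F$ to $\mathcal P_\emptyset$. We do this in two rounds, each of which decomposes into local problems of small Strahler number.

**Lemma 6.3.** *Let $\mathcal P,\mathcal Q$ be partition systems of width at most $K$ over a tree $U$, where $K\ge2$ and $\mathcal P(C)$ refines $\mathcal Q(C)$ for all $C$. Suppose that they agree on a hierarchy $\mathcal Z\subseteq U$, and that all local trees of $U$ with respect to $\mathcal Z$ have Strahler number at most $K$. Then $q(S,S')=O(\log K)$ for all trees $S\supseteq[\mathcal P]$ and $S'\supseteq[\mathcal Q]$.*

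*Proof.* A non-singleton cluster of $S'$ is a union of children of a member of $[\mathcal Q]$. By $(\ast)$, it is a union of parts of $\mathcal Q(C')$ and $\mathcal Q(C'')$ for two sibling clusters $C',C''$ of $U$. It is then a union of at most $2K$ parts of $\mathcal P(C')$ and $\mathcal P(C'')$. So $\mathcal E(S,S')\le2K$. We also have $\mathcal E(S',U)\le K$.

The parts of the partitions $\mathcal P(C)$ with $C\in\mathcal Z$ form a hierarchy contained in both $S$ and $S'$. Let $Y=Y_A$ be one of its sets of representatives. By $(\ast)$, applied over $\mathcal Z$, there is $C\in\mathcal Z$ such that $Y\subseteq C$ and $Y$ has at most $K$ elements in each $\mathcal Z$-child of $C$.

Choose left and right children optimally in the local tree of $U$ at $C$, and in the restriction to $Y$ inside each $\mathcal Z$-child. This gives $s(U|Y)\le K+\log K\le2K$. Lemma 4.4 yields $s(S'|Y)\le4K^2$, and Theorem 3.4 yields $q(S|Y,S'|Y)=O(\log K)$. Conclude by Lemma 3.6. ∎

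**Lemma 6.4.** *There are hierarchies $\mathcal Z_0,\mathcal Z_1\subseteq T'$ with the following properties. All local trees of $T'$ with respect to either of them have Strahler number at most $2k$. No vertex is a fork both of a member of $\mathcal Z_0$ and of a member of $\mathcal Z_1$.*

*Proof.* For $v\in F$, let $\pi(v)$ be the set of clusters of which $v$ is a fork. The nesting and disjointness of the sets $W(C)$ show that $\pi(v)$ is empty or a downward path in $T'$. Each cluster lies on fewer than $k$ of these paths, counted with their indices $v$.

For a non-singleton $C\in T'$, consider the paths $\pi(v)$ that contain $C$ and a child of $C$. Choose one, $\pi(v_C)$, that starts as high as possible, and make the child that it uses the left child of $C$. If there is no such path, choose the left child arbitrarily.

Every path $\pi(v)$ takes fewer than $k$ right steps. Indeed, if it steps to the right at $C$, then $\pi(v_C)$ contains the top cluster of $\pi(v)$ and leaves $\pi(v)$ exactly at $C$. Different right steps therefore give different forks of that top cluster.

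Let the *level* of a cluster be the number of right steps from $X$ to it. For $j=0,1$, let $\mathcal Z_j$ consist of $X$, the singletons, and the right children whose level is congruent to $jk$ modulo $2k$.

Among any $2k$ consecutive right steps on a downward path, one ends in $\mathcal Z_j$. This bounds the local Strahler numbers. A path $\pi(v)$ contains neither $X$ nor a singleton, and its levels differ by less than $k$. So it cannot meet both $\mathcal Z_0$ and $\mathcal Z_1$. ∎

*Proof of Theorem 3.2.* Let $G$ be the set of all forks of members of $\mathcal Z_0$. Then $\mathcal P_F$ refines $\mathcal P_G$, and the two agree on $\mathcal Z_0$. Likewise $\mathcal P_G$ refines $\mathcal P_\emptyset$, and the two agree on $\mathcal Z_1$.

Take $M$ from Lemma 6.2, and choose trees $M_G\supseteq[\mathcal P_G]$ and $M_\emptyset\supseteq[\mathcal P_\emptyset]$. Two applications of Lemma 6.3 with $K=2k$ give
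$$q(T,M_\emptyset)\le1+q(M,M_G)+q(M_G,M_\emptyset)=O(\log k).$$
By Lemma 4.2, a further $O(\log k)$ quadratic steps lead to the tree $T^*$ of a scheme of width at most $k$ over $T'$. Proposition 3.9(1) gives the required chains from $T^*$ to $T'$. ∎

## 7. Containments that Need Long Chains

We now construct the trees of Theorem 3.3. The idea is to keep $k$ parts at every stage and to let the target tree branch over all ways of discarding one part and splitting another.

### 7.1. The Construction

Fix $k\ge2$, and put $[k]=\{1,\dots,k\}$ and $N=2^{k-1}$. Let $\Sigma$ be an alphabet whose letters $\sigma$ come with maps $f_\sigma:[k]\to[k]$. It has $N$ *idle* letters, for which $f_\sigma$ is the identity. It also has a letter $(i,j)$ for each pair $i\ne j$ in $[k]$, whose map sends $j$ to $i$ and fixes everything else. For a word $w=\sigma_1\cdots\sigma_t$, put $f_w=f_{\sigma_1}\circ\cdots\circ f_{\sigma_t}$.

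Let $X=\Sigma^N\times[k]$. Since $|\Sigma|\le2^{k+1}$, there are $|X|+1\le2^{4^k}$ leaves. For a word $u$ of length at most $N$ and $y\in[k]$, define
$$C_u=\{(uw,x)\in X\},\qquad A_{u,y}=\{(uw,x)\in X: f_w(x)=y\}.$$
The sets $A_{u,1},\dots,A_{u,k}$ are nonempty and partition $C_u$. Whenever $|uw|\le N$, we have
$$A_{uw,x}\subseteq A_{u,f_w(x)}.\tag{1}$$

Let $T'$ be any tree containing all the $C_u$. Run a scheme over $T'$ which, at each $C_u$, splits until it reaches $\{A_{u,1},\dots,A_{u,k}\}$, and which makes no other splits. This is possible by (1). Let $T$ be its tree. The scheme has width $k$, so Proposition 3.9(1) proves the "if" part of Theorem 3.3.

### 7.2. Separated Sets

The *span* of a set of leaves in a tree is the smallest subtree containing it. We call sets *separated* in that tree if their spans are pairwise vertex-disjoint. Disjoint clusters are separated, and nonempty subsets of separated sets remain separated.

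A set $C$ *cuts* a set $A$ if it contains some but not all elements of $A$. An edge lies in the span of $A$ exactly when its cluster cuts $A$. If $C$ cuts $h$ sets that are separated in a tree $S$, then $\lambda_S(C)\ge h$. Indeed, every $W$ with $W\cap\mathcal L=C$ has a boundary edge in each of the spans.

Suppose, for a contradiction, that $T=T_0,\dots,T_m=T'$ is a chain of type $(e_1,\dots,e_m)$ with $\sum(e_i-1)\le k-2$. Omitting trivial steps, we may assume that all $e_i\ge2$. Put $\Lambda_i=e_1\cdots e_i$, with $\Lambda_0=1$. Since $e\le2^{e-1}$ for positive integers $e$,
$$\mathcal E(T,T_i)\le\Lambda_i\le2^{k-2}=N/2.\tag{2}$$

**Lemma 7.1.** *Let $1\le i\le m$ and $|u|<N$. Suppose that $I\subseteq[k]$ has $e_i+1$ elements and that the sets $A_{u,x}$, $x\in I$, are separated in $T_{i-1}$. Then there are an idle letter $\sigma$ and distinct $x,x'\in I$ such that $A_{u\sigma,x}$ and $A_{u\sigma,x'}$ are separated in $T_i$.*

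*Proof.* Take all spans in $T_i$, and suppose that the conclusion fails. For each idle $\sigma$, the spans of the sets $A_{u\sigma,x}$, $x\in I$, meet pairwise. By the Helly property of subtrees, they have a common vertex $p_\sigma$. By (1), it lies in the intersection of the spans of the $A_{u,x}$, $x\in I$.

This intersection is a subtree. It has no edge, since the cluster of such an edge would cut $e_i+1$ sets that are separated in $T_{i-1}$. So all $p_\sigma$ are the same vertex $p$. It lies in the spans of disjoint sets of leaves, and is therefore an inner vertex.

Fix $x\in I$. As $\sigma$ runs over the idle letters, the sets $A_{u\sigma,x}$ are $N$ disjoint clusters of $T$. Each of their spans contains at least two of the three edges at $p$. The cluster of one of these edges thus cuts at least $2N/3$ of the sets. This gives $\mathcal E(T,T_i)\ge2N/3$, contrary to (2). ∎

For $0\le i\le m$, put
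$$k_i=2+\sum_{j\le i}(e_j-1),\qquad N_i=2\Lambda_i-1.$$

**Lemma 7.2.** *Let $0\le i\le m$ and $|u|+N_i\le N$. Let $D\subseteq[k]$ have at least $k_i$ elements, and let $y\in D$. There are a word $w$ of length at most $N_i$ and distinct $x,x'\in D$ such that*

1. *$f_w(x)=f_w(x')=y$, and $f_w$ fixes every element outside $D$;*
2. *$A_{uw,x}$ and $A_{uw,x'}$ are separated in $T_i$.*

*Proof.* We use induction on $i$. For $i=0$, take $x=y$, any other $x'\in D$, and the one-letter word $w=(y,x')$. The two sets are disjoint clusters of $T_0$.

For $i\ge1$, we build a word $w$ and a set $I\subseteq D$, starting from the empty word and $I=\{y\}$. We maintain three conditions: $f_w$ maps $I$ to $y$, it fixes every element outside $D$, and the sets $A_{uw,x}$, $x\in I$, are separated in $T_{i-1}$.

As long as $|I|\le e_i$, pick $z\in I$ and put $D'=(D\setminus I)\cup\{z\}$. Then $|D'|\ge k_i-e_i+1=k_{i-1}$. Apply the induction hypothesis to $uw$, $D'$ and $z$, obtaining a word $w'$ and elements $x,x'\in D'$. Replace $w$ by $ww'$, and replace $z$ in $I$ by $x$ and $x'$.

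By (1), the two new sets lie in the old set belonging to $z$, and they are separated from each other in $T_{i-1}$. The other elements of $I$ are fixed by $f_{w'}$, so their sets are replaced by subsets. All three conditions are preserved.

After $e_i$ rounds we have $|I|=e_i+1$. Lemma 7.1 supplies one more idle letter and the required pair. The total length is at most $e_iN_{i-1}+1\le N_i$, so each application was within the permitted word length. ∎

*Proof of Theorem 3.3.* It remains to reach the contradiction. We have $k_m\le k$, and $N_m<N$ by (2). Apply Lemma 7.2 with $i=m$, the empty word and $D=[k]$. It gives a word $w$ of length less than $N$ and two sets $A_{w,x}$, $A_{w,x'}$ that are separated in $T'$.

But for an idle letter $\sigma$, the cluster $C_{w\sigma}$ of $T'$ cuts both sets, because there is a second idle letter. The edge of this cluster lies in both spans, which is impossible.

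This proves the criterion for chains. Taking $m=1$ gives $\mathcal E(T,T')=k$, and taking all $e_i=2$ gives $q(T,T')=k-1$. ∎

*Proof of Corollary 3.5.* The upper bound follows from Theorems 3.2 and 3.4, since $s(T')\le\log n$.

For the lower bound, note that replacing the same leaf by a pair of sibling leaves in both trees changes neither $\mathcal E$ nor $q$, by Lemma 3.6. So it suffices to find examples with at most $n$ leaves.

On $2k$ leaves, take the train track trees with the orders $a_1,b_1,\dots,a_k,b_k$ and $a_1,\dots,a_k,b_1,\dots,b_k$. In the first tree the $k$ paths from $a_i$ to $b_i$ are disjoint. The exponent is therefore $k$, and $q\ge\log k$.

Next, put $k'=\min\{k,\lfloor\frac12\log\log n\rfloor\}$. If $k'\ge2$, Theorem 3.3 gives a pair on at most $n$ leaves with exponent $k'$ and $q=k'-1$. If $k'<2$, then $\log\log n<4$ and the first example suffices. ∎

## 8. Concluding Remarks

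The bounds of [GH26, Lemma 2.11] come from covering each cluster of the target, or its complement, by few doad sets of the source. Question 6.1 of that paper asks whether they are tight. It follows readily from Buczyńska's formula that they are not.

Cut the leaves of a train track into consecutive intervals $I_1,I_2,I_3,I_4$ of size $p$, and reorder them as $I_1,I_3,I_2,I_4$. The exponent is at most three. However, a doad set of the first tree that lies in $I_1\cup I_3$ and meets $I_3$ is a singleton, and likewise for $I_2\cup I_4$ and $I_2$. Either side of this split needs more than $p$ doad sets.

Lemma 6.2 shows that a single intermediate tree repairs this up to a constant factor.

**Corollary 8.1.** *For any trees with $\mathcal E(T,T')=k\ge2$, there is a tree $M$ such that doad covers certify the exponent $2$ for $T$ in $M$ and the exponent $2k$ for $M$ in $T'$. Doad covers and one use of transitivity thus give an exponent of at most $4k$.*

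*Proof.* Take $M$ from Lemma 6.2. Each of its clusters is a cluster of $T$, a union of two clusters of $T$, or a difference $A\setminus B$ of nested clusters of $T$. In the last case, its complement is the union of the doad sets $B$ and $\mathcal L\setminus A$. Each $C\in T'$ is the union of the at most $2k$ parts of $\mathcal P_F(C)$, and these are clusters of $M$. ∎

### 8.1. Open Questions

Theorems 3.2 and 3.3 place the largest quadratic length of a containment of exponent $k$ between $k-1$ and $k+O(\log k)$. We have not determined the lower-order term.

**Question 8.2.** Is $q(T,T')\le\mathcal E(T,T')+O(1)$ for all trees? Is it even bounded by $\mathcal E(T,T')-1$?

The exponent of a given pair can be found by minimum cut computations. Our results locate its quadratic length only between $\log\mathcal E$ and roughly $\mathcal E$.

**Question 8.3.** Can $q(T,T')$ be computed, or approximated within a constant factor, in polynomial time?
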